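# Tuned Support Vector Regression: Optimal Exactly up to Four Features

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how accurate linear *Support Vector Regression* (SVR) can be made by tuning. The number of features $n$ is fixed, the noise is symmetric and log-concave, and both hyperparameters may depend on the data in any way. The noise density and the sample size $l$ define an explicit sequence $g$, and the minimax estimation error has order $1/\|g\|_2$. We prove that for $n\ge3$ and a non-negligible slope, the distance from the true coefficients to the set of *all* SVR fits has order $1/\|g\|_{n-2}$. This gives a sharp threshold. With at most four features, a tuning rule that does not know the noise makes SVR minimax optimal up to a constant, for every such noise. With five or more, the worst-case loss is a factor of exact order $(\log l)^{(n-4)/(2n-4)}$. Triangular noise attains this loss, even when the tuning is done by an oracle that knows the true coefficients. The proof reduces tuning to a hitting problem for a random walk.

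## 1 Introduction

*Support vector regression* fits an affine function to a training sample while ignoring the residuals inside a tube [Vapnik, 1995]. In the $\nu$-SVR of Schölkopf et al. [2000], the user chooses the fraction $\nu$ of support vectors and a regularization constant $\lambda$. SVR is therefore a two-parameter family of estimators, and *tuning* selects one member after the data have been seen.

Malandii and Uryasev [2022] study this family with the Risk Quadrangle theory of Rockafellar and Uryasev [2013]. They treat $\nu$-SVR as minimization of the Conditional Value-at-Risk (CVaR) norm and identify its asymptotic target as an average of two symmetric quantiles. They also propose to steer that target by cross-validating $\nu$. Symmetric noise is the most favorable case, since every $\nu$ then has the correct target. Their analysis leaves open how much accuracy the choice of $\nu$ and $\lambda$ can deliver.

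Two lines of work bear on this question. The first evaluates SVR at deterministic hyperparameters and then optimizes the resulting formula; see Smola et al. [1998] and, in high dimension, Sifaou et al. [2021]. Such formulas give no lower bound for data-dependent tuning, which can exploit the random fluctuations of the solution path.

The second line concerns adaptation to unknown noise [Kao et al., 2024; Compton and Valiant, 2025]. Compton and Schramm [2026] show that $\mathcal L^q$-regression with a data-dependent $q$ is optimal for symmetric log-concave noise, up to a polylogarithmic factor in the sample size. The closest work is Wang and Gao [2026]. For location estimation, they express the optimal rate through dyadic quantile gaps and attain it by combining logarithmically many averages of symmetric sample quantiles. They also show that, for the triangular density, a single interval count loses a logarithmic factor of information.

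These results suggest that one tube should never suffice for triangular noise. We show that the answer depends on the number of features.

**Contribution.** Let $1/g_j$ be the standard error associated with a tube that has $2^j$ support vectors (Definition 3.1). The best estimator of any kind has error of order $1/\|g\|_2$. This benchmark is a regression version of the result of Wang and Gao [2026], and we prove the form that we need.

The main result is that the best SVR fit has error of order
$$1/\|g\|_{n-2},\qquad n\ge3,$$
with constants that do not depend on the noise density (Theorem 4.1). The lower bound holds simultaneously for all hyperparameters. It therefore covers cross-validation with any performance metric and any amount of validation data.

We then find the minimax error of tuned SVR for each noise density (Theorem 4.2). Its worst-case ratio to the benchmark is bounded for $n\le4$ and has order $(\log l)^{1/2-1/(n-2)}$ for $n\ge5$ (Corollary 4.3). Without regularization, the threshold is three features. The exponent $n-2$ is the one in the test of Dvoretzky and Erdős [1951] for the escape rate of Brownian motion, and the proof uses a quantitative form of that test.

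**Outline.** Section 2 describes the model and the set of SVR fits. Section 3 defines the sequence $g$ and states the benchmark. Section 4 contains the main results. Section 5 evaluates them for specific densities, and Section 6 concludes. The longer proofs are in the appendices.

## 2 SVR Formulations and Tuning

This section fixes the statistical model and defines what a tuning rule may do.

### 2.1 The Model

The training sample satisfies
$$y_i=w^{*\top}x_i+b^*+\xi_i,\qquad i=1,\dots,l.$$
The feature vectors $x_i\in\mathbb R^n$, $n\ge1$, are i.i.d., bounded, and have a Lebesgue density. The errors $\xi_i$ are i.i.d. and independent of the features. Their density $f$ belongs to the class $\mathcal F$ of even log-concave densities.

Write $\theta=(w,b)$, $a_i=(x_i,1)$ and $z_i(\theta)=y_i-a_i^\top\theta$. An unmarked norm is Euclidean. Fix $M\ge1$ with $\|a_i\|\le M$. The matrix $\Sigma=\mathbb E[a_ia_i^\top]$ is positive definite, so $\|\theta-\theta^*\|^2$ is comparable to the excess out-of-sample mean squared error.

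The constants $c,C,l_0$, and those implicit in $\asymp$, depend only on the law of the features and on the failure probability $\delta$ when one is present. **They never depend on $f$, $\theta^*$ or $l$.**

### 2.2 The Set of SVR Fits

For $\kappa\in(0,l]$, let
$$\mathcal E_\kappa(\theta)=\min_{\varepsilon\ge0}\Big\{\kappa\varepsilon+\sum_{i=1}^l[|z_i(\theta)|-\varepsilon]_+\Big\}
=\max_{\|s\|_\infty\le1,\ \|s\|_1\le\kappa}\ \sum_{i=1}^l s_iz_i(\theta).\tag{1}$$
The two expressions agree by linear programming duality. The quantity $\mathcal E_\kappa/l$ is the non-scaled CVaR norm of the residual at level $1-\kappa/l$. For integer $\kappa$, $\mathcal E_\kappa$ is the sum of the $\kappa$ largest absolute residuals. The $\nu$-SVR problem with $\nu=\kappa/l$ is
$$\min_{\theta}\quad \mathcal E_\kappa(\theta)+\frac{l\lambda}{2}\|w\|^2.\tag{2}$$

**Definition 2.1 (Fits and Tuning Rules).** Let $\mathcal P$ be the set of all solutions of (2), over all $\kappa\in(0,l]$ and $\lambda\ge0$. A *tuning rule* is an estimator with values in $\mathcal P$. The *oracle error* is
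$$D=\inf_{\theta\in\mathcal P}\|\theta-\theta^*\|.$$

**Remark 1 (The $\varepsilon$-SVR).** An $\varepsilon$-SVR solution with a nonzero dual vector $s\in[-1,1]^l$ solves (2) with $\kappa=\|s\|_1$. Thus $\mathcal P$ contains every $\varepsilon$-SVR fit that has a support vector. For $\lambda>0$, the remaining fits have $w=0$.

**Definition 2.2 (Minimax Errors).** For $f\in\mathcal F$, let
$$R(f)=\inf_{\hat\theta}\ \inf\Big\{r:\ \sup_{\theta^*}\mathbb P\big(\|\hat\theta-\theta^*\|>r\big)\le\tfrac14\Big\},$$
where $\hat\theta$ ranges over all estimators. Define $R_{\rm SVR}(f)$ in the same way, with $\hat\theta$ ranging over tuning rules. In both cases $\hat\theta$ may depend on $f$.

## 3 Information Profile

This section introduces the sequence that governs all the rates and relates it to $R(f)$.

### 3.1 Definition and Basic Properties

For $k\in(0,l]$, define $Q(k)\ge0$ by $l\,\mathbb P(|\xi|>Q(k))=k$, and set
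$$H(k)=2l\,f(Q(k)).$$
A tube of radius $Q(k)$ leaves $k$ observations outside on average, and $H(k)$ is the intensity of observations at its boundary. We have $Q'=-1/H$.

The density $f$ is nonincreasing on $[0,\infty)$. Also, $H(k)/k$ is the hazard rate of $|\xi|$ at $Q(k)$, and a log-concave law has a nondecreasing hazard rate. Hence
$$H(k)\ \text{is nondecreasing},\qquad H(k)/k\ \text{is nonincreasing}.\tag{3}$$

**Definition 3.1 (Information Profile).** With $J=\lfloor\log_2l\rfloor$, the *information profile* is
$$g=(g_0,\dots,g_J),\qquad g_j=2^{-j/2}H(2^j).$$

The classical formula for the asymptotic covariance of unregularized SVR with a fixed tube $Q(k)$ is $kH(k)^{-2}\Sigma^{-1}$. This is why we call $1/g_j$ a standard error; the formula is not used below.

By (3),
$$2^{-1/2}\le g_{j+1}/g_j\le2^{1/2},\qquad g_J\ge f(0)\sqrt l.\tag{4}$$
In particular, deleting a bounded number of initial and final entries of $g$ changes each norm $\|g\|_p$, $p\ge1$, by a bounded factor, provided some entry remains. We write $g_I$ for the restriction of $g$ to an index set $I$.

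### 3.2 Mixed CVaR Norm and the Benchmark

The following estimator carries the sample splitting and quantile-gap weighting of Wang and Gao [2026] over to regression.

**Definition 3.2 (Mixed CVaR Norm Estimator).** Take two disjoint subsamples of size $\lfloor l/2\rfloor$. Fix an integer $j_0$ and let $I=\{j_0,\dots,J-2\}$.

1. For each $j\in I$, minimize $\mathcal E_{2^j}$ on the first subsample. Let $\Delta_j$ be the difference between the $2^j$-th and the $2^{j+1}$-th largest absolute residuals of this fit on that subsample.
2. Let $\tilde\theta$ minimize $\sum_{j\in I}\Delta_j^{-1}\mathcal E_{2^j}$ on the second subsample, and put $\hat\sigma=(\sum_{j\in I}2^j\Delta_j^{-2})^{-1/2}$.

Among several minimizers, take the one of least norm. If some $\Delta_j=0$, set $\tilde\theta=0$ and $\hat\sigma=1$.

**Proposition 3.1 (Benchmark).** *Let $f\in\mathcal F$, $\delta\in(0,1)$ and $l\ge l_0$.*

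*(i) $R(f)\ge1/(40\|g\|_2)$.*

*(ii) There is $j_0$, depending only on $\delta$ and the law of the features, such that for every $\theta^*$, with probability at least $1-\delta$,*
$$\|\tilde\theta-\theta^*\|+\hat\sigma\le C/\|g\|_2.$$

*Consequently, $R(f)\asymp1/\|g\|_2$.*

*Proof.* See Appendix A.3. ∎

## 4 SVR Tuning as a Hitting Problem

This section determines the oracle error and then the exact price of restricting an estimator to $\mathcal P$.

### 4.1 The Oracle Error

**Theorem 4.1 (Distance to the Set of Fits).** *Let $f\in\mathcal F$, $\delta\in(0,1)$, $l\ge l_0$ and $p=\max\{n-2,1\}$.*

*(i) For every $\theta^*$, with probability at least $1-\delta$, there are an integer $\kappa$ and a rational $\lambda\ge0$ such that every solution of (2) lies within $C/\|g\|_p$ of $\theta^*$.*

*(ii) Suppose that $n\ge3$ and*
$$\|w^*\|\,f(0)\sqrt l\ \ge\ (\log l)^2.\tag{5}$$
*Then $D\ge c/\|g\|_p$ with probability at least $1-\delta$.*

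*(iii) If only $\lambda=0$ is allowed, (i) and (ii) hold with $p=\max\{n-1,1\}$. In this case (ii) holds for all $n\ge2$ and does not require (5).*

*Proof.* See Appendix A.4. ∎

Condition (5) excludes slopes so small that shrinking toward zero already estimates them. It holds for every fixed $f$ and $w^*\ne0$ once $l$ is large.

**Remark 2 (Origin of the Exponent).** Here is an informal account of the proof. Order the observations by decreasing $|\xi_i|$. The negative gradient of $\mathcal E_m$ at $\theta^*$ is
$$S_m=\sum_{i\le m}\operatorname{sign}(\xi_i)\,a_i,$$
a random walk in $\mathbb R^{n+1}$ indexed by the number of support vectors. The penalty can cancel one direction, which leaves $n$ dimensions.

A fit with about $2^j$ support vectors has error $r$ when the remaining walk comes within about $rg_j2^{j/2}$ of the origin. For small $rg_j$, this has probability of order $(rg_j)^{n-2}$ on each dyadic block. The blocks are weakly dependent, so a good fit appears when $\sum_j(rg_j)^{n-2}$ reaches order one.

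### 4.2 The Price of Using SVR

**Theorem 4.2 (Minimax Error of Tuned SVR).** *For all $f\in\mathcal F$ and $l\ge l_0$,*
$$R_{\rm SVR}(f)\asymp\frac1{\|g\|_{\max\{2,\,n-2\}}}.$$
*The upper bound is attained by a tuning rule that does not depend on $f$.*

*Proof.* Enumerate the pairs $(\kappa,\lambda)$ with $\kappa$ an integer and $\lambda$ rational. Let $\theta_1,\theta_2,\dots$ be the least-norm solutions of (2) for these pairs, computed on the full sample. Let $\hat\theta$ be the first of them whose distance to $\tilde\theta$ is at most $\inf_i\|\theta_i-\tilde\theta\|+\hat\sigma$. Then
$$\|\hat\theta-\theta^*\|\le\inf_i\|\theta_i-\theta^*\|+2\|\tilde\theta-\theta^*\|+\hat\sigma.$$
Theorem 4.1(i) and Proposition 3.1(ii), each with $\delta=1/8$, give the upper bound, because $\|g\|_p$ is nonincreasing in $p$.

For $n\le4$, the lower bound follows from $R_{\rm SVR}\ge R$ and Proposition 3.1(i). For $n\ge5$, apply Theorem 4.1(ii) with $\delta=1/2$ to any $w^*$ satisfying (5). ∎

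**Corollary 4.3 (Threshold at Four Features).** *For $l\ge l_0$,*
$$\sup_{f\in\mathcal F}\frac{R_{\rm SVR}(f)}{R(f)}\asymp
\begin{cases}1,&n\le4,\\[2pt](\log l)^{\frac{n-4}{2n-4}},&n\ge5.\end{cases}$$
*The triangular density $f(t)=[1-|t|]_+$ attains this order.*

*Proof.* For $n\le4$, both errors have order $1/\|g\|_2$. For $n\ge5$, their ratio has order $\|g\|_2/\|g\|_{n-2}$. By Hölder's inequality this is at most $(J+1)^{1/2-1/(n-2)}$, with equality when $g$ is constant. The triangular density has $\mathbb P(|\xi|>t)=(1-t)^2$ on $[0,1]$. Therefore $H(k)=2\sqrt{lk}$, and $g_j=2\sqrt l$ for every $j$. ∎

**Remark 3 (The Value of Regularization).** If only $\lambda=0$ is allowed, the same arguments with Theorem 4.1(iii) give the minimax error $1/\|g\|_{\max\{2,n-1\}}$. The threshold is then three features. Tuning $\lambda$ is thus worth exactly one feature.

## 5 Case Studies

This section evaluates the rates in closed form for several noise laws.

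**Laplace noise.** For $f(t)=e^{-|t|}/2$, we have $H(k)=k$ and $g_j=2^{j/2}$. All norms of $g$ have order $\sqrt l$, so tuned SVR is rate optimal for every $n$. Malandii and Uryasev [2022] use Laplace noise in their simulation.

**Bounded noise.** For $f(t)=\frac{\beta+1}{2}(1-|t|)^\beta$ on $(-1,1)$, with $\beta\ge0$,
$$g_j=(\beta+1)\,l^{1/(\beta+1)}\,2^{j(\beta-1)/(2\beta+2)}.$$
For fixed $\beta<1$, the widest tubes dominate. For fixed $\beta>1$, the tubes with a constant fraction of support vectors dominate. At $\beta=1$, all scales carry equal information. This is the triangular law, the distribution of a sum of two independent uniform rounding errors.

**Summary.** Table 1 lists the orders, with $\beta$ treated as fixed.

| Noise | Best estimator, and best tuned SVR for $n\le4$ | Best tuned SVR for $n\ge5$ |
|---|---|---|
| Laplace | $l^{-1/2}$ | $l^{-1/2}$ |
| $0\le\beta<1$ | $l^{-1/(\beta+1)}$ | $l^{-1/(\beta+1)}$ |
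| Triangular, $\beta=1$ | $l^{-1/2}(\log l)^{-1/2}$ | $l^{-1/2}(\log l)^{-1/(n-2)}$ |
| $\beta>1$ | $l^{-1/2}$ | $l^{-1/2}$ |

*Table 1: Minimax estimation errors.*

For example, take five features, triangular noise and any fixed $w^*\ne0$. The closest SVR fit has error of order $l^{-1/2}(\log l)^{-1/3}$ in probability. The mixed CVaR norm estimator achieves $l^{-1/2}(\log l)^{-1/2}$.

## 6 Conclusion

We determined the best accuracy obtainable by tuning linear SVR, up to constants, for every symmetric log-concave noise. Tuning makes SVR optimal throughout this class if and only if there are at most four features. With more features, the loss can be unbounded, and no selection method removes it because the set of fits contains no sufficiently accurate point. A data-dependent mixture of CVaR norms does remove it.

The results concern a fixed bounded design distribution, and we have not tracked the dependence of the constants on $n$. The rule in Theorem 4.2 establishes statistical attainability. We do not claim that it is computationally efficient, or that ordinary cross-validation matches it.

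## A Appendices

### A.1 Theoretical Background

Besides standard probability inequalities and the law of the iterated logarithm, we use three published facts.

**(F1) Strong approximation** [Einmahl, 1989]. Let $S_m$ be the partial sums of bounded, centered, i.i.d. random vectors with covariance $\Sigma$. On an enlarged probability space there is a Brownian motion $B$ with covariance $\Sigma$ such that $\|S_m-B_m\|=o(m^{1/4})$ almost surely.

**(F2) Hitting a ball** [Mörters and Peres, 2010, Chapter 3]. Standard Brownian motion in $\mathbb R^d$, $d\ge3$, started at $x$, ever hits the centered ball of radius $\rho$ with probability $\min\{1,(\rho/\|x\|)^{d-2}\}$. Its Green function is $c_d\|x-y\|^{2-d}$. Hence its expected total time in that ball is at most $C_d\rho^2$, from any starting point.

**(F3) Gaussian maximal correlation** [Janson, 1997, Chapter 10]. Let $U,U'$ be jointly Gaussian standard vectors whose cross-covariance is $\varrho\ge0$ times the identity. Any two square-integrable functions of $U$ and of $U'$ have correlation at most $\varrho$.

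We use the following notation throughout. Relabel the observations so that $\zeta_i=|\xi_i|$ satisfies $\zeta_1>\dots>\zeta_l$. Put
$$v_i=\operatorname{sign}(\xi_i)a_i,\qquad S_m=v_1+\dots+v_m.$$
By symmetry of the noise, the $v_i$ are i.i.d., centered, have covariance $\Sigma$, and are independent of $(\zeta_i)$. Their law does not depend on $f$ or $l$. Extend them to an infinite sequence and take $B$ from (F1). Note that
$$|z_i(\theta^*+u)|=|\zeta_i-v_i^\top u|.$$
Finally, write $\zeta_i=Q(\Gamma_i)$. Then $\Gamma_1<\dots<\Gamma_l$ are the order statistics of $l$ independent uniform points in $(0,l)$.

### A.2 Three Lemmas

**Lemma A.1 (Regular Event).** *There is $\gamma\in(0,1]$, depending only on the law of the features, such that the following statements hold together with probability tending to one as $k_0\to\infty$, uniformly in $f$ and $l$.*

*(R1) For $k_0\le i\le l$, we have $i/2\le\Gamma_i\le2i$. If also $q$ is an integer with $i^{1/5}\le q\le i$ and $i+q\le l$, then*
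$$\frac{q}{8H(i)}\le\zeta_i-\zeta_{i+q}\le\frac{4q}{H(i)}.$$

*(R2) For all integers $m\ge k_0$ and $m^{1/5}\le q\le m$, and all $u$,*
$$\sum_{i=1}^q\big[(v_{m+1-i}-v_{m+i})^\top u\big]_+\ge\gamma q\|u\|.$$

*(R3) For all real $t\ge k_0$, $\|S_{\lfloor t\rfloor}-B_t\|\le t^{1/4}$. For all integers $m\ge k_0$, $\|S_m\|\le\sqrt{m\log m}$.*

We call the intersection of (R1)–(R3) the *regular event*.

*Proof.* The spacing $\Gamma_{i+q}-\Gamma_i$ has the law of $\Gamma_q$. Binomial Chernoff bounds give $\mathbb P(\Gamma_q\notin[q/2,2q])\le2e^{-q/6}$. Therefore, outside an event of probability at most
$$\sum_{i\ge k_0}\Big(2e^{-i/6}+\sum_{q\ge i^{1/5}}2e^{-q/6}\Big),$$
we have $\Gamma_i\in[i/2,2i]$ and $\Gamma_{i+q}-\Gamma_i\in[q/2,2q]$ for all the stated $i,q$. This bound tends to zero with $k_0\to\infty$. On $[\Gamma_i,\Gamma_{i+q}]\subset[i/2,4i]$, property (3) gives $H(i)/2\le H\le4H(i)$. Now (R1) follows from
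$$\zeta_i-\zeta_{i+q}=\int_{\Gamma_i}^{\Gamma_{i+q}}\frac{dk}{H(k)}.\tag{6}$$

The function $u\mapsto\mathbb E[(v_1-v_2)^\top u]_+$ is continuous and positive on the unit sphere. Choose $\gamma\le1$ so that it is at least $3\gamma$ there. For unit $u$, the summands in (R2) are independent, lie in $[0,2M]$, and are $2M$-Lipschitz in $u$.

By Hoeffding's inequality, their average is at least $2\gamma$ at every point of a fixed $\gamma/(2M)$-net of the sphere, except with probability $Ce^{-cq}$. It is then at least $\gamma$ on the whole sphere. Summing over $m$ and $q$ proves (R2).

By (F1), the almost sure bound $\sup_{m\le t\le m+1}\|B_t-B_m\|=O(\sqrt{\log m})$, and the law of the iterated logarithm, (R3) holds beyond an almost surely finite index. The law of that index does not depend on $f$ or $l$. ∎

**Lemma A.2 (Growth of the CVaR Norm).** *For every integer $1\le m\le l$ and every $u$,*
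$$\mathcal E_m(\theta^*+u)-\mathcal E_m(\theta^*)\ge-S_m^\top u.\tag{7}$$
*Let $c_1=\gamma^2/128$ and let $k_0$ be sufficiently large. On the regular event, whenever $2k_0\le m\le l/2$ and $m^{1/4}\le H(m)\|u\|\le m$,*
$$\mathcal E_m(\theta^*+u)-\mathcal E_m(\theta^*)\ge-S_m^\top u+c_1H(m)\|u\|^2.\tag{8}$$

*Proof.* For every set $T$ of $m$ indices,
$$\mathcal E_m(\theta^*+u)\ge\sum_{i\in T}(\zeta_i-v_i^\top u).$$
Taking $T=\{1,\dots,m\}$ gives (7).

For (8), put $q=\lfloor\gamma H(m)\|u\|/32\rfloor$. For large $k_0$,
$$m^{1/5}\le\gamma H(m)\|u\|/64\le q\le m/32.$$
By (R1) and (3),
$$\zeta_{m-q}-\zeta_{m+q}\le\frac{8q}{H(m-q)}\le\frac{16q}{H(m)}\le\frac{\gamma\|u\|}{2}.$$

Start from $T=\{1,\dots,m\}$. For each $i\le q$ with $(v_{m+1-i}-v_{m+i})^\top u>0$, replace the index $m+1-i$ by $m+i$. These exchanges reduce $\sum_T\zeta_i$ by at most $\gamma q\|u\|/2$. By (R2), they increase $-\sum_Tv_i^\top u$ by at least $\gamma q\|u\|$. The net gain is at least $\gamma q\|u\|/2\ge c_1H(m)\|u\|^2$. ∎

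The next lemma is a finite form of the Dvoretzky–Erdős test.

**Lemma A.3 (Hitting over Many Scales).** *Let $K\subset\mathbb R^{n+1}$ be a closed ray from the origin, in which case set $d=n$, or let $K=\{0\}$, in which case set $d=n+1$. Put $p=\max\{d-2,1\}$. For finitely many integers $j\ge0$ and numbers $\rho_j>0$, let*
$$A_j=\big\{\operatorname{dist}(B_t,K)\le\rho_j2^{j/2}\ \text{for some }t\in[2^j,2^{j+1})\big\}.$$

*(a) If $d\ge3$, then $\mathbb P(\bigcup_jA_j)\le C\|\rho\|_p^p$. This remains true if $K$ is replaced by its linear span.*

*(b) For every $\delta\in(0,1)$ there is $L\ge1$ such that $\|\rho\|_p\ge L$ implies $\mathbb P(\bigcup_jA_j)\ge1-\delta$.*

*The constants do not depend on $K$ or on the set of indices.*

*Proof.* The map $\Sigma^{-1/2}$ changes distances by bounded factors, so we may assume that $B$ is standard. Let $W$ be its $d$-dimensional component orthogonal to $K$. By Brownian scaling, $\mathbb P(A_j)$ can be computed on the interval $[1,2)$ with radius $\rho_j$.

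For $d\ge3$, (F2) bounds the probability that $W$ enters the ball of radius $\rho_j$ after time 1 by $\rho_j^{d-2}\,\mathbb E\|W_1\|^{2-d}$. The expectation is finite, and a union bound proves (a).

For (b), first let $d\ge3$ and $\rho\le1$. The expected time that $W$ spends in the ball of radius $\rho$ during $[1,2)$ is at least $c\rho^d$. By the strong Markov property and (F2), it is at most $C\rho^2$ times the probability of hitting the ball during $[1,2)$. That probability is therefore at least $c\rho^{d-2}$.

For $d\le2$, regard $W$ as a projection of three-dimensional Brownian motion to obtain the lower bound $c\rho$. If $K$ is a ray, the component of $B$ along $K$ is independent of $W$ and stays positive on $[1,2]$ with positive probability. In all cases,
$$\mathbb P(A_j)\ge c\min\{\rho_j,1\}^p.\tag{9}$$

For $i<j$, the Markov property shows that $\operatorname{Cov}(1_{A_i},1_{A_j})$ equals the covariance of $\mathbb P(A_i\mid B_{2^{i+1}})$ and $\mathbb P(A_j\mid B_{2^j})$. By (F3), this is at most
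$$2^{-(j-i-1)/2}\sqrt{\mathbb P(A_i)\mathbb P(A_j)}.$$
Thus $N=\sum_j1_{A_j}$ satisfies $\operatorname{Var}N\le C\,\mathbb EN$. Chebyshev's inequality gives $\mathbb P(N=0)\le C/\mathbb EN$.

Choose $L_0\ge1$ with $\mathbb P(\|B_1\|>L_0)\le\delta$. If some $\rho_j\ge L_0$, then $\mathbb P(A_j)\ge1-\delta$, because $0\in K$. Otherwise, (9) gives $\mathbb EN\ge cL_0^{-p}\|\rho\|_p^p$, and (b) follows for large $L$. ∎

### A.3 Proof of Proposition 3.1

**Part (i).** The Hellinger estimate below is a version of the upper bound in Wang and Gao [2026, Proposition 1].

Let $T=Q(1)$ and write $\sqrt f=\phi_1+\phi_2$, where $\phi_1=\min\{\sqrt f,\sqrt{f(T)}\}$. The function $\phi_1^2$ has total variation $2f(T)=g_0/l$. Since $(\sqrt a-\sqrt b)^2\le|a-b|$, for $h>0$ we have
$$\int(\phi_1(t)-\phi_1(t-h))^2dt\le hg_0/l.$$

The function $\phi_2$ is Lipschitz and vanishes outside $[-T,T]$. Almost everywhere, $H'(k)=-(f'/f)(Q(k))$, and (3) gives $0\le H'(k)\le H(k)/k$. Therefore
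$$\int(\phi_2(t)-\phi_2(t-h))^2dt\le\frac{h^2}{4}\int_{-T}^T\frac{(f')^2}{f}
=\frac{h^2}{4l}\int_1^lH'(k)^2dk\le\frac{h^2\|g\|_2^2}{4l}.$$
The last step bounds the integral over each dyadic interval by $2^j(H(2^j)/2^j)^2=g_j^2$.

Take $h=1/(20\|g\|_2)$ and compare the parameters $(w,b)$ and $(w,b+h)$. By tensorization of the Hellinger distance, the squared total variation distance between the two sample laws is at most
$$l\int\big(\sqrt{f(t)}-\sqrt{f(t-h)}\big)^2dt\le2hg_0+\tfrac12h^2\|g\|_2^2<\tfrac19.$$
Every estimator thus has error at least $h/2$ with probability at least $1/3$ under one of the two parameters. This proves (i).

**Part (ii).** Put $l'=\lfloor l/2\rfloor$. The function $H$ for sample size $l'$ is $k\mapsto(l'/l)H(kl/l')$. By (3), it lies between $H(k)/3$ and $H(k)$. In view of (4), we may let $H$ and $g$ refer to size $l'$ in the rest of this proof.

Choose $k_0$ so that Lemma A.2 applies and each subsample is regular with probability at least $1-\delta/3$. The integer $j_0$ will be large, with $2^{j_0}\ge2k_0$.

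*First subsample.* Let $j\in I$ and $k=2^j$, so that $2k\le l'$. Put $r_j=k/(32MH(k))$. For large $j_0$, (8) and (R3) show that on the sphere $\|u\|=r_j$,
$$\mathcal E_k(\theta^*+u)-\mathcal E_k(\theta^*)\ge r_j\Big(\frac{c_1k}{32M}-\sqrt{k\log k}\Big)>0.$$
By convexity, every minimizer lies within $r_j$ of $\theta^*$. Its ordered absolute residuals therefore differ from the $\zeta_i$ by at most $k/(32H(k))$.

Applying (R1) with $i=q=k$ gives $k/(16H(k))\le\Delta_j\le5k/H(k)$. Equivalently,
$$\tfrac15g_j2^{-j/2}\le\Delta_j^{-1}\le16g_j2^{-j/2}.\tag{10}$$
In particular, $\hat\sigma\le5/\|g_I\|_2$.

*Second subsample.* Condition on a first subsample satisfying (10). Let $Z=\sum_{j\in I}\Delta_j^{-1}S_{2^j}$, where $S$ is now the walk of the second subsample. Then
$$\mathbb E\|Z\|^2\le256M^2\sum_{i,j\in I}g_ig_j2^{-|i-j|/2}\le C\|g_I\|_2^2.$$
Hence $\|Z\|\le L\|g_I\|_2$ with probability at least $1-\delta/3$, for some $L\ge1$ that does not depend on $j_0$.

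Set
$$r=\frac{20L}{c_1\|g_I\|_2},\qquad I'=\{j\in I:\ g_j\ge2^{-j/4}\|g_I\|_2\}.$$
For large $j_0$, we have $\|g_{I'}\|_2^2\ge\|g_I\|_2^2/2$, and $2^{j/4}\le H(2^j)r\le2^j$ for all $j\in I'$.

Use (8) for $j\in I'$ and (7) for the other indices. On the sphere of radius $r$ around $\theta^*$, the mixed objective exceeds its value at $\theta^*$ by at least
$$-r\|Z\|+\tfrac15c_1r^2\|g_{I'}\|_2^2\ge rL\|g_I\|_2>0.$$
Convexity gives $\|\tilde\theta-\theta^*\|<r$. Since $\|g_I\|_2\asymp\|g\|_2$ by (4), the proof is complete. ∎

### A.4 Proof of Theorem 4.1

**Part (i).** If $w^*\ne0$, let $K$ be the ray through $(w^*,0)$. If $w^*=0$, let $K$ be any ray from the origin in $\mathbb R^n\times\{0\}$.

Take $L$ from Lemma A.3(b) and $k_0$ from Lemmas A.1 and A.2, with failure probability $\delta/2$ for each of the two events. Choose $j_0$ so that
$$2^{j_0}\ge2k_0,\qquad\sum_{j\ge j_0}2^{-j/4}\le1,\qquad2^{j_0/2}\ge8(L+1)/c_1.$$
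For $I=\{j_0,\dots,J-2\}$, define
$$\rho_j=\frac{(L+1)g_j}{\|g_I\|_p},\qquad r=\frac{4(L+1)}{c_1\|g_I\|_p},\qquad I'=\{j\in I:\ \rho_j\ge2^{-j/4}\}.$$
The entries of $\rho$ outside $I'$ sum to at most one, so $\|\rho_{I'}\|_p\ge L$.

With probability at least $1-\delta$, the regular event holds and $A_j$ occurs for some $j\in I'$. Let $t$ be a time witnessing $A_j$, and put $m=\lfloor t\rfloor$. Then $2^j\le m<2^{j+1}\le l/2$. Since $t^{1/4}\le2\rho_j2^{j/2}$, (R3) provides a point $\eta\in K$ with
$$\|S_m-\eta\|\le3\rho_j2^{j/2}.$$

By (3) and the choice of $j_0$,
$$m^{1/4}\le\frac{4\rho_j2^{j/2}}{c_1}\le H(m)r\le\frac{8\rho_j2^{j/2}}{c_1}\le m.$$
Lemma A.2 therefore gives, for all $u$ with $\|u\|=r$,
$$\mathcal E_m(\theta^*+u)-\mathcal E_m(\theta^*)\ge-\eta^\top u+\rho_j2^{j/2}r\ge-\eta^\top u+r.\tag{11}$$

Let $u_w$ denote the first $n$ coordinates of $u$. The penalty in (2) changes by
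$$l\lambda\,w^{*\top}u_w+\tfrac12l\lambda\|u_w\|^2.$$
If $w^*\ne0$, choose $\lambda$ with $\eta=l\lambda(w^*,0)$. This cancels the linear term in (11). If $w^*=0$, then
$$-\eta^\top u+\tfrac12l\lambda\|u_w\|^2\ge-\frac{\|\eta\|^2}{2l\lambda}\ge-\frac r2$$
for sufficiently large $\lambda$.

In both cases, the objective of (2) with $\kappa=m$ exceeds its value at $\theta^*$ by at least $r/2$ on the whole sphere. The excess remains positive for a nearby rational $\lambda\ge0$. By convexity, every solution lies inside the sphere. Finally, $r\le C/\|g\|_p$ by (4).

**Part (ii).** Put $r=\tau/\|g\|_p$. We will choose $k_0$ large and then $\tau\in(0,1]$ small. By (4) and (5),
$$rg_j\le\tau\ \text{ for all }j,\qquad r/\|w^*\|\le\tau(\log l)^{-2}.\tag{12}$$
Work on the regular event, and suppose that some $\theta=(w,b)\in\mathcal P$ satisfies $\|\theta-\theta^*\|\le r$. We show that one of three events must occur. Each has small probability, and none depends on $\theta$ or on its hyperparameters.

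*Step 1: Optimality conditions.* There is a maximizer $s$ in (1) such that
$$V:=\sum_is_ia_i=l\lambda(w,0).\tag{13}$$
Since $l>n+1$, almost surely no affine function interpolates the sample. Hence $\mathcal E_\kappa(\theta)>0$ and $s\ne0$.

Let $\varepsilon\ge0$ be a minimizer in (1). Complementary slackness gives $s_i=\operatorname{sign}z_i(\theta)$ when $|z_i(\theta)|>\varepsilon$, and $s_i=0$ when $|z_i(\theta)|<\varepsilon$. Define
$$m=\#\{i:\zeta_i>\varepsilon+Mr\},\qquad m'=\#\{i:\zeta_i\ge\varepsilon-Mr\}.$$
Because $|z_i(\theta)-\xi_i|\le Mr$, we have $s_ia_i=v_i$ for $i\le m$ and $s_i=0$ for $i>m'$. Thus
$$V=S_m+\sum_{m<i\le m'}\sigma_iv_i,\qquad|\sigma_i|=|s_i|\le1.\tag{14}$$
The definitions of $m$ and $m'$ also give
$$\zeta_{m+1}-\zeta_{m'}\le2Mr\qquad\text{if }m'>m.\tag{15}$$

Let $\Pi$ be the projection onto the orthogonal complement of $(w^*,0)$. By (12), $w\ne0$, and the sine of the angle between $w$ and $w^*$ is at most $r/\|w^*\|$. Hence (12) and (13) yield
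$$\|\Pi V\|\le\tau(\log l)^{-2}\|V\|.\tag{16}$$

*Step 2: Many support vectors, $m\ge k_0$.* The constants in this step do not depend on $k_0$ or $\tau$. Choose $j$ with $2^j\le m<2^{j+1}$. We claim that
$$m'-m\le C\big(rg_j2^{j/2}+2^{j/4}\big).\tag{17}$$

This is trivial if $m=l$. Otherwise, set $i=m+1$ and $q=\lceil16MrH(i)+i^{1/5}\rceil$. Since $H(i)\le2g_j2^{j/2}$, the number $q$ is bounded by the right side of (17). By (12), $q\le i$ when $k_0$ is large. If $m'\ge i+q$, then (R1) gives
$$\zeta_i-\zeta_{m'}\ge\frac{q}{8H(i)}>2Mr,$$
contradicting (15). Therefore $m'-m\le q$, which proves (17).

By (12), (14), (17) and (R3), $\|V\|\le C2^{j/2}\sqrt{\log l}$. Using (16), we obtain
$$\|\Pi B_m\|\le\|B_m-S_m\|+\|S_m-V\|+\|\Pi V\|\le\rho_j2^{j/2},$$
where
$$\rho_j=C\big(rg_j+2^{-j/4}+\tau(\log l)^{-3/2}\big).$$

These numbers are deterministic. Over the indices $j\le J$ with $2^{j+1}>k_0$, they satisfy $\|\rho\|_p\le C(\tau+k_0^{-1/4})$. By Lemma A.3(a), applied to the line through $(w^*,0)$, this case lies in an event of probability at most
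$$C(\tau+k_0^{-1/4})^p.\tag{18}$$

*Step 3: Few support vectors, $m<k_0$.* By (R1), $\Gamma_{k_0+1}\le4k_0$. Since $H(1)=g_0$, (3) and (6) give
$$\zeta_i-\zeta_{i+1}\ge\frac{\Gamma_{i+1}-\Gamma_i}{4k_0g_0},\qquad1\le i\le k_0.$$
Moreover, $\mathbb P(\Gamma_{i+1}-\Gamma_i\le x)=\mathbb P(\Gamma_1\le x)\le x$. By (12), all these gaps $\zeta_i-\zeta_{i+1}$ exceed $2Mr$, outside an event of probability at most
$$8Mk_0^2\tau.\tag{19}$$

When they do, (15) forces $m'\le m+1$. So $V=S_m+\sigma v_{m+1}$ with $|\sigma|\le1$. The last coordinate of $V$ is zero by (13), while each $v_i$ has last coordinate $\pm1$. It follows that $\sigma\in\{-1,0,1\}$. If $m=0$, it also follows that $\sigma=0$ and $s=0$, which was excluded.

Hence $V$ is one of the finitely many random vectors
$$S_m+\sigma v_{m+1},\qquad1\le m<k_0,\quad\sigma\in\{-1,0,1\}.$$
For each of them, the first $n$ coordinates have a density in $\mathbb R^n$ determined by the law of the features. By (16), the first $n$ coordinates of $V$ lie in
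$$\big\{x\in\mathbb R^n:\ \|x\|\le Mk_0,\ \operatorname{dist}(x,\mathbb Rw^*)\le\tau Mk_0\big\}.$$
This set has volume at most $C(Mk_0)^n\tau^{n-1}$. For fixed $k_0$, absolute continuity shows that the probability that any of the finitely many vectors falls in it tends to zero as $\tau\to0$, uniformly in $w^*$.

*Step 4: Choice of constants.* Choose $k_0$ so that the regular event fails with probability at most $\delta/4$, and so that (18) is at most $\delta/4$ whenever $\tau\le k_0^{-1/4}$. Then choose such a $\tau$ small enough that (19) and the last probability in Step 3 are each at most $\delta/4$. With probability at least $1-\delta$, no point of $\mathcal P$ lies within $r$ of $\theta^*$. This proves (ii) with $c=\tau$.

**Part (iii).** Take $K=\{0\}$, so that $d=n+1$ in Lemma A.3. In the proof of (i), we then have $\eta=0$, and (11) gives the conclusion with $\lambda=0$.

In the proof of (ii), equation (13) becomes $V=0$. Take $\Pi$ to be the identity, so that (16) holds without (5). Step 2 applies whenever $n+1\ge3$. In Step 3, each of the finitely many vectors equals zero with probability zero. The remaining arguments are unchanged. ∎
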